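# Optimal utility for differential privacy over many i.i.d. continuous queries: a coding theorem, and when the Laplace mechanism attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single query with values in an interval, the Laplace mechanism is optimal for every Bayesian observer with a monotone Lipschitz loss [Fernandes et al. 1]. The Bayesian problem on $\mathbb R^n$ was left open. We find the least possible loss per query, as $n\to\infty$, when the query results are i.i.d. and privacy is pure differential privacy for a scaled $\ell_p$ metric, $1<p\le\infty$. The loss must be additive, integrable and approximable with finitely many actions.

For finitely supported priors, and for a class of densities that includes the log-concave ones, the answer is Shannon's distortion–rate formula with leakage replaced by the *slope of leakage under earth moves*. For arbitrary priors the formula holds over smooth channels with one further constraint, of Fisher type.

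For the Euclidean metric and squared error we deduce that, among i.i.d. priors of finite variance, the Laplace mechanism is asymptotically optimal *exactly when the prior is Gaussian*. For Gaussian smoothings of compactly supported priors, and all large enough $\varepsilon$, the optimum is $1/(\varepsilon^2+J)$, where $J$ is the prior's Fisher information. Finally, for each bounded Lipschitz loss, one sequence of mechanisms is asymptotically optimal for all stationary priors at once.

## I. Introduction

### A. Optimality on the line, and the question for many queries

An observer who receives an obfuscated query result combines it with her prior knowledge and then acts. The best mechanism for her is the private one that minimises her expected loss. For a single query that mechanism is known. It is the Geometric mechanism for counts [2], and the Laplace mechanism for continuous results under metric privacy [1]. Neither depends on her prior or on her (monotone) loss.

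Most releases answer many queries, however, and one individual can affect all the answers. Exact universal optimality already fails for two counts [3]. On $\mathbb R^n$, the Laplace mechanism has the least squared error among additive noises, when no prior is used [4]. Fernandes, McIver and Morgan [1] left the Bayesian case open. It contains three questions:

- How much utility *must* an observer with a given prior lose?
- Does the Laplace mechanism lose only that much?
- If it does not, can some other mechanism do so without knowing her prior?

We answer these in the limit of many queries, the first two for i.i.d. priors and the third for stationary ones. The comparison is always at the same $\varepsilon$, and no constant factors are lost.

The first answer may be unexpected. Differential privacy bounds every likelihood ratio, at every input, whereas Shannon leakage is an average. Yet for many queries the privacy constraint reduces to a statement about leakage: *moving the posteriors a distance $r$ must not reduce the leakage by more than $\varepsilon r$*.

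IN SUMMARY: the asymptotically optimal loss for i.i.d. queries is given by an optimisation over channels with one real input. **For Euclidean privacy and squared error, the Laplace mechanism attains it for Gaussian priors and for no other prior of finite variance.**

## II. Privacy, loss of utility and slope

Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. All spaces are standard Borel.

### A. Private mechanisms for $n$ queries

Fix $\varepsilon>0$ and $p\in(1,\infty]$, and let $1/p+1/q=1$. On $\mathbb R^n$ put
$$\|v\|=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad d_n(x,x')=n\|x-x'\|=n^{1/q}|x-x'|_p ,$$
with the maximum norm when $p=\infty$. Note that $|x-x'|_1\le d_n(x,x')$. For a random variable $V$, we write $\|V\|_p$ for its $L^p$ norm.

**Definition 1.** A mechanism $M$ with inputs in $\mathbb R^n$ is *$\varepsilon$-private* if
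$$M(x)(A)\le e^{\varepsilon d_n(x,x')}M(x')(A)$$
for all inputs $x,x'$ and events $A$. It is *weakly $\varepsilon$-private* if $M(x)(A)\le e^{\varepsilon}M(x')(A)$ whenever $d_n(x,x')\le1$.

The first notion is metric privacy [5], and for $n=1$ it is the one used in [1]. The second is ordinary $\varepsilon$-differential privacy [6] for an oblivious mechanism, when the query sums records from the unit $\ell_p$ ball and has result $n^{1/q}x$.

The factor $n^{1/q}$ is a choice of units. It is the order of the noise that the norm-based mechanism of [7] adds to each answer, so in these units both the prior and the release matter.

### B. The observer and her loss

The observer has a set $\mathcal W$ of actions and a measurable loss function $\ell:\mathcal W\times\mathbb R\to[0,\infty)$. Given a prior $\Pi$ on $\mathbb R^n$, let $\mathrm{Loss}(\Pi,M)$ be the infimum of
$$\mathbb E\,\frac1n\sum_i\ell(W_i,X_i),\qquad \mathbf X\sim\Pi,$$
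over all remappings of the output of $M(\mathbf X)$ to actions $\mathbf W\in\mathcal W^n$. Let $\mathrm{Opt}(\Pi)$ be the infimum of $\mathrm{Loss}(\Pi,M)$ over $\varepsilon$-private $M$.

For a prior $\pi$ on $\mathbb R$ we abbreviate $\mathrm{Opt}_n=\mathrm{Opt}(\pi^{\otimes n})$. The same infimum over weakly $\varepsilon$-private mechanisms is $\mathrm{Opt}^{\rm w}_n$, so $\mathrm{Opt}^{\rm w}_n\le\mathrm{Opt}_n$.

**Definition 2.** The loss $\ell$ is *admissible* for $\pi$ if each $\ell(w,\cdot)$ is $\pi$-integrable and, for every $\eta>0$, there are a finite $F\subseteq\mathcal W$, a measurable $\theta:\mathcal W\to F$ and a function $\zeta\ge0$ such that
$$\ell(\theta(w),x)\le(1+\eta)\,\ell(w,x)+\zeta(x),\qquad \int\zeta\,d\pi\le\eta .$$

Monotonicity is not required. Every integrable loss with finitely many actions is admissible. So is $|w-x|^a$ when $\pi$ has a finite $a$-th moment: let $\theta$ truncate to a long interval and round to a fine grid.

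### C. The slope of leakage

A prior and a channel produce a joint law of input $X$ and output $Y$, and hence a hyper-distribution, that is a distribution of posteriors [8]. Its Shannon leakage is $I(X;Y)$. Choosing another real variable $X'$, jointly distributed with $(X,Y)$, amounts to applying an earth move to each posterior. The moves cost $\|X-X'\|_p$ altogether, and the resulting hyper has leakage $I(X';Y)$.

**Definition 3.** A pair $(X,Y)$ with $I(X;Y)<\infty$ is *$(s,a)$-stable* if
$$I(X;Y)-I(X';Y)\le s\,\|X-X'\|_p+a$$
for every real $X'$ jointly distributed with $(X,Y)$ and having $\|X-X'\|_p<\infty$. Its *slope* $\mathrm{sl}(X;Y)$ is the least $s\geq 0$ for which it is $(s,0)$-stable, or $\infty$ if there is none.

The variable $X'$ may depend on $Y$, and need not have the same law as $X$. When $Y$ takes finitely many values, the left side equals $H(Y|X')-H(Y|X)$. When the prior is understood, $\mathrm{sl}(K)$ denotes the slope of the pair produced by the channel $K$.

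**Definition 4.** A channel $K(x,w)$ from $\mathbb R$ to a finite set is *smooth* if each $K(\cdot,w)$ is $C^2$ with bounded first and second derivatives. Its *score* is $S=\partial_x\log K$, defined where $K>0$. Its *Fisher norm* is $\mathrm{fi}(K)=\|S(X,W)\|_q$, where $X\sim\pi$ and $W\sim K(X,\cdot)$.

A prior is *regular* if it has a density $\pi(x)$ with two properties:

- It is positive and locally Lipschitz on an open interval $\Omega$, and zero elsewhere.
- There are an open interval $\Omega_0\neq\emptyset$ and constants $c_\lambda\to1$ as $\lambda\uparrow1$ such that
$$\pi(x)\le c_\lambda\,\pi(\lambda x+(1-\lambda)z)\qquad(x\in\Omega,\ z\in\Omega_0).\tag{1}$$

Positive Lipschitz densities on $[0,1]$ are regular. So are log-concave densities, because they satisfy $\pi(\lambda x+(1-\lambda)z)\ge\pi(x)\,(\pi(z)/\sup\pi)^{1-\lambda}$. Applying that inequality to each Gaussian component shows that $\nu*N(0,v)$ is regular when $\nu$ has compact support and $v>0$.

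### D. Our results

With $X\sim\pi$, define
$$D(\varepsilon)=\inf\{\mathbb E\,\ell(W,X):\ \mathrm{sl}(X;W)\le\varepsilon\}.$$
Let $D_{\rm sm}(\varepsilon)$ be the same infimum restricted to smooth channels, with finitely many outputs in $\mathcal W$, that also satisfy $\mathrm{fi}(K)\le\varepsilon$.

**Theorem 5 (coding theorem).** Let $1<p\le\infty$ and let $\ell$ be admissible for $\pi$.

(a) If $\pi$ is regular or finitely supported, then $\lim_n\mathrm{Opt}_n=\lim_n\mathrm{Opt}_n^{\rm w}=D(\varepsilon)$.

(b) For every $\pi$, we have $\lim_n\mathrm{Opt}_n=\inf_n\mathrm{Opt}_n=D_{\rm sm}(\varepsilon)$.

For $p=2$, the Laplace mechanism $L_n$ has output density proportional to $e^{-\varepsilon d_n(x,y)}$. It is $\varepsilon$-private.

**Theorem 6 (Laplace is asymptotically optimal only for Gaussian priors).** Let $p=2$ and $\ell(w,x)=(w-x)^2$ with $\mathcal W=\mathbb R$. Let $\pi$ have finite positive variance. For each $\varepsilon>0$,
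$$\lim_n\mathrm{Loss}(\pi^{\otimes n},L_n)=\lim_n\mathrm{Opt}_n\quad\text{if and only if}\quad\pi\text{ is Gaussian}.$$

**Theorem 7 (the optimum in closed form).** With the same $p$ and $\ell$, let $\pi=\nu*N(0,v)$, where $\nu$ has compact support and $v>0$. Put $J=\int\pi'^2/\pi$. There is an $\varepsilon_0$, depending on $\pi$, such that for all $\varepsilon\ge\varepsilon_0$
$$\lim_n\mathrm{Opt}_n=\lim_n\mathrm{Opt}_n^{\rm w}=\frac1{\varepsilon^2+J}.$$

**Theorem 8 (universal optimality over stationary priors).** Let $\ell$ be bounded, and Lipschitz in $x$ uniformly in $w$. There are $\varepsilon$-private mechanisms $U_n$, depending only on $p$, $\varepsilon$ and $\ell$, such that for every stationary real process, with $n$-dimensional marginals $\Pi_n$,
$$\lim_n\mathrm{Loss}(\Pi_n,U_n)=\lim_n\mathrm{Opt}(\Pi_n).$$

### E. Example of a slope calculation

Take $p=2$, squared error, and $X$ uniform on $\{-a,a\}$. The binary entropy satisfies $h(u)\le2\log2\,\sqrt{u(1-u)}$ [9]. Therefore
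$$H(X|X')\le\frac{\log2}{a}\,\mathbb E\sqrt{\mathrm{Var}(X|X')}\le\frac{\log2}{a}\,\|X-X'\|_2 ,$$
with equality for $X'=0$. So the identity channel has slope $(\log2)/a$.

By Theorem 5, the optimal loss per query tends to *zero* once $\varepsilon a\ge\log2$. The Laplace mechanism's loss has a positive limit for every $\varepsilon$, by Lemma 15 below.

## III. An outline of the proof

(a) (§IV) Slope does not increase under post-processing, and it behaves well under mixtures and limits.

(b) (§V) A randomly chosen coordinate of an $\varepsilon$-private mechanism is a channel of slope at most $\varepsilon$. This gives the lower bounds.

(c) (§VI) Conversely, take $n$ independent copies of a positive smooth channel whose slope and Fisher norm are below $\varepsilon$. They can be made exactly $\varepsilon$-private by a change that vanishes in total variation on typical inputs. The Fisher norm controls nearby inputs, and the slope controls distant ones.

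(d) (§VII) For regular priors, channels can be smoothed and the Fisher constraint is redundant. This completes Theorem 5.

(e) (§VIII) For channels close to Gaussian noise, the slope is at most the Fisher norm. Theorems 6 and 7 follow by choosing suitable such channels.

(f) (§IX) Selecting privately among block mechanisms has vanishing cost, which gives Theorem 8.

## IV. Slope under refinement, mixtures and limits

For a finite output set $F$ and $\delta\le1/2$, put $\omega(\delta)=h(\delta)+\delta\log|F|$. This function is increasing and tends to $0$ with $\delta$.

**Lemma 9.**

(a) If $(X,Y)$ is $(s,a)$-stable and $Z$ is a post-processing of $Y$, then $(X,Z)$ is $(s,a)$-stable.

(b) Let $W$ take values in $F$, and let $T$ be independent of $X$. If $(X,W)$ is $(s_t,a)$-stable conditionally on $T=t$, then it is $(\|s_T\|_q,a)$-stable.

(c) Let $W,\tilde W$ take values in $F$, with $\Pr(W\ne\tilde W)\le\delta\le1/2$. If $(X,W)$ is $(s,a)$-stable, then $(X,\tilde W)$ is $(s,a+2\omega(\delta))$-stable.

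*Proof.* (a) Let $X'$ be jointly distributed with $(X,Z)$. We may suppose that $I(X';Z)<\infty$. Realise $X'$ conditionally independently of $Y$ given $(X,Z)$. Then $I(X';Y|Z)\le I(X;Y|Z)$, so the chain rule gives
$$I(X;Z)-I(X';Z)\le I(X;Y,Z)-I(X';Y,Z)\le I(X;Y)-I(X';Y).$$

(b) We have $I(X;W,T)=I(X;W|T)$ and $I(X';W,T)\ge I(X';W|T)$. Apply stability conditionally on $T$, and then Hölder's inequality. This proves the claim for the output $(W,T)$, and (a) removes $T$.

(c) Fano's inequality gives $|I(U;W)-I(U;\tilde W)|\le\omega(\delta)$ for every $U$. Use it for $U=X$ and $U=X'$. ∎

## V. From private mechanisms to channels

**Lemma 10.** Let $M$ have outputs in $F^n$, with $F$ finite. Let $\mathbf X\sim\pi^{\otimes n}$ and $\mathbf W\sim M(\mathbf X)$, and let $T$ be an independent uniform index. Put $(X,W)=(X_T,W_T)$.

If $M$ is $\varepsilon$-private, then $(X,W)$ is $(\varepsilon,0)$-stable. If $M$ is weakly $\varepsilon$-private, then $(X,W)$ is $(\varepsilon,\varepsilon/n)$-stable.

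*Proof.* In both cases $M(x)(w)\le e^{\varepsilon d_n(x,x')+a}M(x')(w)$. Here $a=0$ in the first case, and $a=\varepsilon$ in the second, by subdividing the segment from $x$ to $x'$.

Let $X'$ be given, with conditional law $R(\cdot|X,W)$. Draw $X_i'\sim R(\cdot|X_i,W_i)$ independently for each $i$. Then $(X_T,W_T,X_T')$ has the law of $(X,W,X')$, and so $\mathbb E\|\mathbf X-\mathbf X'\|\le\|X-X'\|_p$. Gibbs' inequality and privacy give
$$H(\mathbf W|\mathbf X')\le-\mathbb E\log M(\mathbf X')(\mathbf W)\le H(\mathbf W|\mathbf X)+n\varepsilon\|X-X'\|_p+a.\tag{2}$$

We now compare the two leakages with their one-coordinate versions. Let $\delta_w$ and $\delta'_w$ be the laws of $X$ and $X'$ given $W=w$, and let $\pi'$ be the law of $X'$. Put
$$A=\mathbb E\,\mathrm{KL}\Big(P_{\mathbf X|\mathbf W}\,\Big\|\bigotimes_i\delta_{W_i}\Big),\qquad A'=\mathbb E\,\mathrm{KL}\Big(P_{\mathbf X'|\mathbf W}\,\Big\|\bigotimes_i\delta'_{W_i}\Big).$$
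Since $\sum_i\mathbb E\log\frac{d\delta_{W_i}}{d\pi}(X_i)=nI(X;W)$, we have
$$I(\mathbf X;\mathbf W)=\mathbb E\,\mathrm{KL}(P_{\mathbf X|\mathbf W}\|\pi^{\otimes n})=A+nI(X;W).$$
In particular $A$ is finite. Given $\mathbf W$, the kernel $\bigotimes_iR(\cdot|\cdot,W_i)$ sends the two measures in $A$ to the two in $A'$. Hence $A'\le A$. Also
$$I(\mathbf X';\mathbf W)\le\mathbb E\,\mathrm{KL}(P_{\mathbf X'|\mathbf W}\|\pi'^{\otimes n})=A'+nI(X';W).$$
Subtracting,
$$n\,[I(X;W)-I(X';W)]\le I(\mathbf X;\mathbf W)-I(\mathbf X';\mathbf W),$$
and by (2) the right side is at most $n\varepsilon\|X-X'\|_p+a$. ∎

## VI. From channels to private mechanisms

Write $K^n(x,w)=\prod_iK(x_i,w_i)$. This product need not be $\varepsilon$-private, even when $K$ has small slope. We shall keep its values on typical pairs and extend them by a Lipschitz envelope. Renormalising such an extension can double $\varepsilon$ [10]. The slope condition shows that almost no renormalisation is needed.

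**Theorem 11.** Let $\pi$ be any prior. Let $K$ be a smooth channel into $F$, bounded away from zero, with $\mathrm{sl}(K)<\varepsilon$ and $\mathrm{fi}(K)<\varepsilon$. For all large $n$ there are $\varepsilon$-private mechanisms $M_n$, with outputs in $F^n\cup\{\bot\}$, such that
$$\mathbb E\,\mathrm{TV}\big(M_n(\mathbf X),K^n(\mathbf X,\cdot)\big)\to0,\qquad\mathbf X\sim\pi^{\otimes n}.$$

*Proof.* Let $(X,W)$ be produced by $\pi$ and $K$. Choose $s$ and $\varepsilon'$ with
$$\max\{\mathrm{sl}(K),\mathrm{fi}(K)\}<s<\varepsilon'<\varepsilon .$$
Let $\Lambda>0$ bound $|S|$ and $|\partial_xS|$, and put $b=\min(p,2)>1$. Define $r_0$ and $\gamma$ by
$$2\Lambda r_0^{\,b-1}=\varepsilon'-s,\qquad3\gamma=(\varepsilon'-s)r_0 .$$
Choose $\tau>0$ and $\delta\in(0,1/4)$ with $3s\tau+\omega(2\delta)\le\gamma$, and then $B$ with $\Pr(|X|>B)\le\delta$.

Let $\varphi$ be a step function with finitely many steps that is everywhere within $\tau$ of truncation to $[-B,B]$. We place its discontinuities away from the atoms of $\pi$. Call its range $A$, and apply it to vectors coordinatewise.

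**Step 1: typical pairs.** Let $\mathcal G$ be the set of $(z,w)\in\mathbb R^n\times F^n$ such that

- (G1) $\frac1n\sum_i|S(z_i,w_i)|^q\le s^q$;
- (G2) $K^n(z,w)\le e^{-n(H(W|X)-\gamma)}$;
- (G3) the empirical law of the pairs $(\varphi(z_i),w_i)$ is within total variation $\delta$ of the law of $(\varphi(X),W)$.

Let $u(x)$ be the probability that $(x,w)\notin\mathcal G$ when $w\sim K^n(x,\cdot)$. Let $t(x)$ be the bounded-Lipschitz distance between $\pi$ and the empirical law of $x$.

Conditions (G1)–(G3) concern finitely many averages of bounded functions, and they hold strictly at the population values. Given $x$, the mean of each average is the integral of a bounded, $\pi$-a.e. continuous function against the empirical law of $x$. The portmanteau theorem and Chebyshev's inequality therefore give $\rho,C>0$, independent of $n$, such that
$$t(x)\le\rho\quad\Longrightarrow\quad u(x)\le C/n.\tag{3}$$

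**Step 2: an entropy bound at every input.** Let $\hat H(w|x)$ be the conditional entropy of $w_T$ given $\varphi(x_T)$, for a uniform index $T$. We claim that for all $(z,w)\in\mathcal G$ and all $x\in\mathbb R^n$,
$$\hat H(w|x)\le H(W|X)+s\|x-z\|+\gamma.\tag{4}$$

By (G3) we can couple $T$ with $(X,W)$ so that the event
$$E=\{\varphi(z_T)=\varphi(X),\ w_T=W,\ |X|\le B\}$$
has probability at least $1-2\delta$. Put $X'=\varphi(x_T)$ on $E$, and $X'=X$ otherwise. On $E$ we have $|X-X'|\le|x_T-z_T|+3\tau$. Thus $\|X-X'\|_p\le\|x-z\|+3\tau$.

Conditioning on whether $E$ occurs gives
$$\hat H(w|x)\le\omega(2\delta)+\Pr(E)\,H(W|X',E)\le\omega(2\delta)+H(W|X').$$
Since $\mathrm{sl}(K)\le s$, the last term is at most $H(W|X)+s\|x-z\|+3s\tau$. This proves (4).

We also need the standard count of conditional types [11]. For fixed $x$ there are at most $(n+1)^{|A||F|}$ joint types of $(\varphi(x),w)$, and each contains at most $e^{n\hat H(w|x)}$ words $w$. Hence
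$$\sum_we^{-n\hat H(w|x)}\le(n+1)^{|A||F|}.\tag{5}$$

**Step 3: the envelope.** Define
$$k(x,w)=\sup_{z:\,(z,w)\in\mathcal G}K^n(z,w)\,e^{-\varepsilon'd_n(x,z)},$$
with $\sup\emptyset=0$. Then $k(x,w)\le e^{\varepsilon'd_n(x,x')}k(x',w)$ everywhere, and $k\ge K^n$ on $\mathcal G$. We bound each term of the supremum according to $r=\|x-z\|$.

Suppose that $r\le r_0$. The first-order Taylor remainder of $\log K$ at displacement $v$ is at most $\min(\Lambda v^2/2,\,2\Lambda|v|)\le2\Lambda|v|^b$. With (G1), Hölder's inequality and $b\le p$, this gives
$$\log K^n(z,w)-\log K^n(x,w)\le n(sr+2\Lambda r^b)\le n\varepsilon'r .$$
So the term is at most $K^n(x,w)$.

Suppose instead that $r>r_0$. By (G2) and (4), the term is at most
$$e^{-n[\hat H(w|x)+(\varepsilon'-s)r-2\gamma]}\le e^{-n\gamma}e^{-n\hat H(w|x)}.$$

Thus $k(x,w)>K^n(x,w)$ implies $k(x,w)\le e^{-n\gamma}e^{-n\hat H(w|x)}$, while $k(x,w)<K^n(x,w)$ implies $(x,w)\notin\mathcal G$. Put $Z(x)=\sum_wk(x,w)$ and $\alpha_n=(n+1)^{|A||F|}e^{-n\gamma}$. By (5), for every $x$,
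$$Z(x)\le1+\alpha_n,\qquad\sum_{w:\,k(x,w)\ne K^n(x,w)}\max\{k(x,w),K^n(x,w)\}\le u(x)+\alpha_n.\tag{6}$$

Now move $x$ along a line at unit $d_n$-speed, and denote derivatives by dots. Almost everywhere on the line, $|\dot k|\le\varepsilon'k$ and $|\dot K^n|\le\Lambda K^n$. The Lipschitz function $k-K^n$ has derivative zero almost everywhere on its zero set. Since $\sum_wK^n=1$, we obtain from (6) that almost everywhere
$$|\dot Z|\le\varepsilon'Z\qquad\text{and}\qquad|\dot Z|\le(\varepsilon'+\Lambda)(u+\alpha_n).\tag{7}$$

**Step 4: the missing probability.** Let $\chi(x)$ equal $1-n^{-1/2}$ when $t(x)\le\rho/2$ and $1/4$ when $t(x)\ge\rho$, and let it be affine in $t(x)$ in between. Since $t$ is $(1/n)$-Lipschitz for $d_n$, we have $|\dot\chi|=O(1/n)$. Define
$$M_n(x)(w)=\chi(x)k(x,w),\qquad M_n(x)(\bot)=1-\chi(x)Z(x).$$
For large $n$, (6) gives $M_n(x)(\bot)\ge\frac12n^{-1/2}$, so this is a mechanism.

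To prove privacy it suffices to bound, along each line, the logarithmic derivative of every output probability that is not identically zero.

- For $w\in F^n$, it is at most $\varepsilon'+O(1/n)$ in absolute value.
- For $\bot$ at points with $t\ge\rho$, we have $\chi Z\le1/3$. The first bound in (7) then gives $\varepsilon'/2+O(1/n)$.
- For $\bot$ at points with $t<\rho$, (3) and the second bound in (7) show that $\chi Z$ has derivative $O(1/n)$. Dividing by $M_n(x)(\bot)$ gives $O(n^{-1/2})$.

These bounds are uniform, so $M_n$ is $\varepsilon$-private for large $n$.

Finally, if $t(x)\le\rho/2$, the total variation distance is $\sum_w(K^n-\chi k)_+\le n^{-1/2}+C/n$. Since $t(\mathbf X)\to0$ in probability, the theorem follows. ∎

**Corollary 12.** If each $\ell(w,\cdot)$ is $\pi$-integrable, then $\limsup_n\mathrm{Opt}_n\le D_{\rm sm}(\varepsilon)$.

*Proof.* Take a smooth channel into $F\subseteq\mathcal W$ with slope and Fisher norm at most $\varepsilon$. With probability $\eta$, replace its output by a uniform element of $F$.

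The new channel is bounded away from zero. Its slope is at most $(1-\eta)^{1/q}\varepsilon$ by Lemma 9(b). The same bound holds for its Fisher norm, because $\mathrm{fi}(K)^q=\int\sum_w|\partial_xK|^qK^{1-q}\,d\pi$.

Apply Theorem 11 and remap $\bot$ to a fixed word of $F^n$. The loss exceeds that of the product channel by at most
$$\mathbb E\Big[\mathrm{TV}\big(M_n(\mathbf X),K^n(\mathbf X,\cdot)\big)\cdot\frac1n\sum_i\max_{w\in F}\ell(w,X_i)\Big].$$
This tends to zero, since the averages converge in $L^1$. Now let $\eta\to0$. ∎

## VII. The coding theorem

### A. Smoothing a channel

**Lemma 13.** Let $\pi$ be regular, and let $K$ be a channel into a finite set $F$ with $\mathrm{sl}(K)\le\varepsilon$. Then $K$ is the limit, in $\pi$-measure, of smooth channels that are bounded away from zero and have slope less than $\varepsilon$.

*Proof.* We first show that if a prior $\tilde\pi$ satisfies $\tilde\pi\le c\pi$, then $K$ has slope at most $c^{1/q}\varepsilon$ under $\tilde\pi$.

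Realise $X\sim\pi$ together with a bit $B$, where $\Pr(B=1)=1/c$ and $X$ has law $\tilde\pi$ given $B=1$. Draw $W\sim K(X,\cdot)$. Consider a move under $\tilde\pi$ that costs $r$ and reduces leakage by $\Delta$. Let $X'$ follow that move when $B=1$, and put $X'=X$ otherwise. We have
$$I(X;W)=I(B;W)+I(X;W|B),\qquad I(X';W)\le I(B;W)+I(X';W|B).$$
Therefore $\Delta/c\le I(X;W)-I(X';W)\le\varepsilon c^{-1/p}r$, as required.

Now take $\lambda<1$ and $c=\max(c_\lambda,1)/\lambda$. By (1), the law of $\lambda X+(1-\lambda)z$ is at most $c\pi$ for each $z\in\Omega_0$. This affine map is invertible and contracts distances. So the channel $x\mapsto K(\lambda x+(1-\lambda)z,\cdot)$ has slope at most $c^{1/q}\varepsilon$ under $\pi$.

Average these channels over $z$, using a $C^\infty$ density with compact support in $\Omega_0$. The average is smooth, and it obeys the same slope bound by Lemma 9(b). Then mix it with the uniform output, giving the latter weight $1-c^{-2}$. The result is bounded away from zero and has slope at most $c^{-1/q}\varepsilon<\varepsilon$.

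As $\lambda\uparrow1$ these channels converge to $K$ in $L^1_{\rm loc}(\mathbb R)$, and hence in $\pi$-measure. ∎

**Lemma 14.** If $\pi$ is regular, and $K$ is smooth and bounded away from zero, then $\mathrm{fi}(K)\le\mathrm{sl}(K)$.

*Proof.* Choose $\xi_w\in C_c^\infty(\Omega)$ for each output $w$, and put $X'=X+t\xi_W(X)$. For small $|t|$, each map $x\mapsto x+t\xi_w(x)$ is a diffeomorphism of $\Omega$. It is the identity outside a fixed compact interval, on which $\pi$ is Lipschitz and bounded below.

So $(X',W)$ has density $\pi(x)K(x,w)(1+O(t))$, uniformly in $x$ and $w$. The conditional law of $W$ given $X'=x$ therefore has relative entropy $O(t^2)$ from $K(x,\cdot)$. It follows that
$$H(W|X')=-\mathbb E\log K(X',W)+O(t^2)=H(W|X)-t\,\mathbb E[S(X,W)\xi_W(X)]+O(t^2).$$
Letting $t\to0$ from either side gives $|\mathbb E[S\,\xi_W(X)]|\le\mathrm{sl}(K)\,\|\xi_W(X)\|_p$.

For $p<\infty$ we conclude by density and duality. For $p=\infty$, approximate the sign of $S$ almost everywhere by such functions with $|\xi_w|\le1$. ∎

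### B. Proof of Theorem 5

Fix $\eta>0$, and take $F$ and $\theta$ from Definition 2. Applying $\theta$ to the actions preserves privacy and, by Lemma 9(a), does not increase slope. It changes an expected loss $l$ to at most $(1+\eta)l+\eta$. Since $\eta$ is arbitrary, we may work with actions in $F$ in each of the bounds below.

*Lower bound in (a).* Take nearly optimal weakly private mechanisms along a subsequence realising $\liminf_n\mathrm{Opt}^{\rm w}_n$. Lemma 10 gives $(\varepsilon,\varepsilon/n)$-stable channels $K_n$ into $F$ with the same losses.

Pass to a further subsequence converging weak-star in $L^\infty(\pi)$ to a channel $K$. The losses converge, because each $\ell(w,\cdot)$ is integrable. By Mazur's lemma, convex combinations of tails of this subsequence converge to $K$ in $L^2(\pi)$. They are $(\varepsilon,o(1))$-stable by Lemma 9(b). Lemma 9(c) now gives $\mathrm{sl}(K)\le\varepsilon$. Hence $D(\varepsilon)\le\liminf_n\mathrm{Opt}^{\rm w}_n$.

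*Upper bound in (a).* By Corollary 12 it suffices to show that $D_{\rm sm}(\varepsilon)\le D(\varepsilon)$. For regular $\pi$ this follows from Lemmas 13 and 14 and dominated convergence. For finitely supported $\pi$, extend any channel on the support to a smooth channel that is constant near each atom. Its slope and loss are unchanged, and its Fisher norm is zero.

*Part (b).* By Corollary 12 it suffices to show that $D_{\rm sm}(\varepsilon)\le\mathrm{Opt}_n$ for each $n$. Let $M$ be $\varepsilon$-private with outputs in $F^n$. Convolving $M$ in $x$ with a narrow, compactly supported $C^\infty$ density preserves privacy. It changes all probabilities by factors uniformly close to $1$. So we may assume that $M$ is $C^2$ in $x$ with bounded derivatives.

The channel $K(x,w)=\frac1n\sum_i\Pr(W_i=w\mid X_i=x)$ is then smooth and has the same loss. Its slope is at most $\varepsilon$ by Lemma 10. Privacy and duality of norms give
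$$\frac1n\sum_i|\partial_i\log M(x)(w)|^q\le\varepsilon^q$$
whenever $M(x)(w)>0$. The score of $K$ is $\mathbb E[\partial_T\log M(\mathbf X)(\mathbf W)\mid X_T,W_T]$. Jensen's inequality therefore gives $\mathrm{fi}(K)\le\varepsilon$. ∎

## VIII. The Laplace mechanism and the optimum

In this section $p=2$, the loss is squared error, and $\pi$ has finite variance. We write $G$ for an independent standard Gaussian variable and $\phi$ for its density.

### A. The loss of the Laplace mechanism

Put $\mathrm{mmse}(r)=\mathbb E\,\mathrm{Var}(X\mid X+\sqrt r\,G)$. This function is continuous for $r>0$ [12], and it is bounded by $\mathrm{Var}\,X$.

**Lemma 15.** $\mathrm{Loss}(\pi^{\otimes n},L_n)\to\mathrm{mmse}(\varepsilon^{-2})$.

*Proof.* The identity
$$\int_0^\infty r^{-1/2}e^{-a^2/(2r)-\lambda^2r/2}\,dr=\frac{\sqrt{2\pi}}{\lambda}\,e^{-\lambda a}\qquad(a\ge0)$$
shows that the noise of $L_n$ is $\sqrt{R_n}$ times a standard Gaussian vector. Here $R_n$ is an independent Gamma variable with shape $(n+1)/2$ and rate $n\varepsilon^2/2$. Thus $R_n\to\varepsilon^{-2}$ in probability.

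Revealing $R_n$ can only help the observer, so her loss is at least $\mathbb E\,\mathrm{mmse}(R_n)$, which has the stated limit. Conversely, applying a bounded continuous $g$ to each coordinate gives a loss tending to $\mathbb E(X-g(X+G/\varepsilon))^2$. The infimum over $g$ is $\mathrm{mmse}(\varepsilon^{-2})$. ∎

### B. The slope of a nearly Gaussian channel

Slope involves earth moves of every size. For nearly Gaussian channels the Fisher norm controls all of them, with no error term.

**Lemma 16.** There is an absolute constant $c_0>0$ with the following property. Let $Y$ have conditional density $e^{f(x,y)}$ given $X=x$, where
$$f(x,y)=-\frac{(x-y)^2}{2\sigma^2}+g(x,y),\qquad g\in C^2(\mathbb R^2),\qquad\|\nabla^2g\|_{\rm op}\le\frac\eta{\sigma^2}\ \text{ everywhere}.$$
If $I(X;Y)<\infty$ and $\eta\,(1+I(X;Y))\le c_0$, then $\mathrm{sl}(X;Y)\le\|f_x(X,Y)\|_2$.

*Proof.* Rescale so that $\sigma=1$. All implied constants are absolute.

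We have $f_{yy}=-1+O(\eta)$ and $f_{xy}=1+O(\eta)$. So $f(x,\cdot)$ has a unique maximum $c(x)$, and $c'(x)=1+O(\eta)$. Put $N=Y-c(X)$. At the point $(X,Y)$,
$$f_y=-N+O(\eta|N|),\qquad f_x=f_x(X,c(X))+N+O(\eta|N|).$$
Gaussian decay in $y$ justifies integration by parts and differentiation under the integral. These give
$$\mathbb E[Nf_y|X]=-1,\qquad\mathbb E[f_y|X]=\mathbb E[f_x|X]=0.$$
In turn we obtain $\mathbb E[N^2|X]=1+O(\eta)$, then $\mathbb E[N|X]=O(\eta)$, and then $f_x(X,c(X))=O(\eta)$. Hence
$$\|f_x-N\|_2=O(\eta),\qquad\|f_y+N\|_2=O(\eta),\qquad\kappa:=\|f_x\|_2=1+O(\eta).\tag{8}$$
These estimates also hold conditionally on $X=x$, uniformly in $x$.

Let $X'=X+V$ and $r=\|V\|_2$, and write $\Delta=I(X;Y)-I(X';Y)$. We must show that $\Delta\le\kappa r$. This is immediate if $r\ge2I(X;Y)$, since $\kappa\ge1/2$. So suppose that $r<2I(X;Y)$.

Put $\beta=1/(1+r)$ and $s=1-\beta=\beta r$. For each $x$, the dilated function
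$$Q(x,y)=\beta\exp f\big(x,\ c(x)+\beta(y-c(x))\big)$$
is a probability density in $y$. Using it in Gibbs' inequality for the law of $Y$ given $X'$ yields
$$\Delta\le\mathbb E\log\frac{e^{f(X,Y)}}{Q(X',Y)}=\log(1+r)+\mathbb E\,[f(X,Y)-f(X+V,Y+U)],\tag{9}$$
where
$$U=s\,(c(X')-Y)=s\,(V-N+O(\eta|V|)).$$
Note that $\|U\|_2=O(s(1+r))=O(r)$. By Taylor's theorem, the expectation on the right of (9) is at most
$$-\mathbb E[f_xV]-\mathbb E[f_yU]+\tfrac12\mathbb E(V-U)^2+O(\eta r^2).$$

Write $a=\mathbb E[f_xV]$, so that $|a|\le\kappa r$. From (8), $\mathbb E[Nf_y]=-1$ and $s\le\min(r,1)$ we get
$$-\mathbb E[f_yU]=sa-s+O(\eta r^2),$$
$$\mathbb E(V-U)^2=\beta^2r^2+2\beta sa+s^2+O(\eta r^2).$$
In the Taylor bound, the terms containing $a$ sum to $-\beta^2a$, and the other explicit terms sum to $-\beta^2r$. Thus
$$\Delta\le\log(1+r)+\beta^2(\kappa-1)r+O(\eta r^2).$$
Since $1-\beta^2\le2r$ and $\kappa-1=O(\eta)$, it follows that
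$$\Delta-\kappa r\le\log(1+r)-r+O(\eta r^2)\le r^2\Big(O(\eta)-\frac1{2(1+r)}\Big).$$
As $r<2I(X;Y)$, this is at most zero when $c_0$ is small enough. ∎

**Corollary 17.** Under the hypotheses of Lemma 16, suppose that $\|f_x\|_2\le\varepsilon$. Then $\lim_n\mathrm{Opt}_n\le\mathbb E(X-m(Y))^2$ for every measurable $m$.

*Proof.* Take $\theta$ from Definition 2 and put $W=\theta(m(Y))$. The channel from $X$ to $W$ is smooth. Indeed, its first two derivatives are bounded by the conditional means of $|f_x|$ and $f_x^2+|f_{xx}|$, and these are uniformly bounded.

Its score is $\mathbb E[f_x|X,W]$, so its Fisher norm is at most $\varepsilon$. Its slope is at most $\varepsilon$ by Lemmas 16 and 9(a). Apply Theorem 5(b), and let the tolerance in Definition 2 tend to zero. ∎

### C. Proof of Theorem 7

The lower bound is the van Trees inequality [13], whose short proof we recall. Let $\pi=\nu*N(0,v)$, and let $K$ be smooth with $\mathrm{fi}(K)\le\varepsilon$. Integration by parts gives
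$$\mathbb E\big[(W-X)\,(S(X,W)+(\log\pi)'(X))\big]=1.$$
Since $\mathbb E[S|X]=0$, the second factor has mean square $\mathrm{fi}(K)^2+J$. By Cauchy–Schwarz and Theorem 5(b),
$$\mathrm{Opt}_n\ge\frac1{\varepsilon^2+J}\qquad\text{for every }n\text{ and }\varepsilon.\tag{10}$$

For the upper bound put $\sigma^2=1/(\varepsilon^2+J)$, and suppose that $\sigma^2\le v/2$. Write $\pi_t=\nu*N(0,t)$. Take
$$Y\sim\pi_{v-\sigma^2},\qquad X=Y+\sigma G,$$
so that $X\sim\pi$. The conditional log-density of $Y$ given $X$ is
$$f(x,y)=-\frac{(x-y)^2}{2\sigma^2}+\log\pi_{v-\sigma^2}(y)-\log\pi_v(x)+\text{const}.$$

If $\nu$ is supported in $[-B,B]$, then $(\log\pi_t)''$ equals $-1/t$ plus $t^{-2}$ times the variance of a distribution on $[-B,B]$. It is therefore bounded uniformly for $t\in[v/2,v]$, and the Hessian condition of Lemma 16 holds with $\eta=O(\sigma^2)$. Also $I(X;Y)\le\frac12\log(\mathrm{Var}X/\sigma^2)$. So all the hypotheses of that lemma hold once $\varepsilon$ is large enough.

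Next, $(\log\pi)'(X)=\mathbb E[-G/\sigma\mid X]$ and $f_x=-G/\sigma-(\log\pi)'(X)$. Hence
$$\mathbb E f_x^2=\sigma^{-2}-J=\varepsilon^2 .$$
Corollary 17 with $m(y)=y$ gives $\lim_n\mathrm{Opt}_n\le\sigma^2$, which matches (10). Since $\pi$ is regular, Theorem 5(a) gives the same limit under weak privacy. ∎

### D. Proof of Theorem 6

If $\pi$ is Gaussian with variance $v$, then $J=1/v$ and $\mathrm{mmse}(\varepsilon^{-2})=1/(\varepsilon^2+1/v)$. Lemma 15 and (10) show that $L_n$ is asymptotically optimal.

Now let $\pi$ be non-Gaussian, and rescale so that $\varepsilon=1$. We shall perturb the Gaussian channel so as to reduce its loss and its Fisher norm together.

Let $m(y)=\mathbb E[X\mid X+G=y]$. This function is smooth, and $m'(y)=\mathrm{Var}(X\mid X+G=y)>0$. Let $\mathcal V$ be the linear span of the functions $a(x)b'(y)$ with $a,b\in C_c^\infty(\mathbb R)$. For $\psi\in\mathcal V$ and small $|t|$,
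$$K_t(x,y)=\phi(y-x)+t\psi(x,y)$$
is a positive probability density in $y$.

Because $\psi$ has compact support, $K_t$ satisfies the Hessian condition of Lemma 16 with $\sigma=1$ and $\eta=O(|t|)$. Its leakage is at most $\mathbb E\,\mathrm{KL}(K_t(X,\cdot)\|N(0,1))$, which stays bounded since $K_t\le2K_0$ and $\mathbb EX^2<\infty$. So Lemma 16 applies for small $|t|$.

The loss under the remapping $m$, and the squared Fisher norm, are
$$\iint(x-m(y))^2K_t\,dy\,d\pi=\mathrm{mmse}(1)+t\,\mathcal A(\psi),$$
$$\iint\frac{(\partial_xK_t)^2}{K_t}\,dy\,d\pi=1+t\,\mathcal B(\psi)+O(t^2).$$
Here $\mathcal A$ and $\mathcal B$ are linear functionals on $\mathcal V$, with
$$\mathcal B(\psi)=\iint\big[2(y-x)\,\partial_x\psi-(y-x)^2\psi\big]\,dy\,d\pi .$$
Integration by parts in $y$ gives
$$\mathcal A(ab')=2\int b(y)\,m'(y)\,\mathbb E[(X-m(y))\,a(X)]\,dy,$$
$$\mathcal B(ab')=2\int b(y)\,\mathbb E[(y-X)\,a(X)-a'(X)]\,dy.$$

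We claim that $\mathcal A$ and $\mathcal B$ are linearly independent. First $\mathcal A\ne0$, since otherwise $X=m(0)$ almost surely. Suppose then that $\mathcal B=\lambda\mathcal A$. As $b$ is arbitrary, the corresponding identity between the integrands holds at every $y$. At $y=0$ it reads
$$\mathbb E\,a'(X)=\mathbb E[(c_1X+c_2)\,a(X)]\qquad\text{for all }a\in C_c^\infty(\mathbb R),$$
with constants $c_1,c_2$. This is Stein's equation. It says that the distribution $e^{c_1x^2/2+c_2x}\pi$ has derivative zero. So $\pi$ has density proportional to $e^{-c_1x^2/2-c_2x}$, and is Gaussian. That contradiction proves the claim.

We can therefore choose $\psi$ with $\mathcal A(\psi)=\mathcal B(\psi)=-1$. For small $t>0$, Corollary 17 gives
$$\lim_n\mathrm{Opt}_n\le\mathrm{mmse}(1)-t.$$
By Lemma 15, this is strictly below the limiting loss of $L_n$. ∎

## IX. Universal optimality over stationary priors

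The mechanisms constructed so far depend on the prior. We now remove that dependence, for any $p$ and any bounded Lipschitz loss.

*Proof of Theorem 8.* Consider an $\varepsilon'$-private mechanism on $\mathbb R^k$ whose outputs are actions. Its risk function
$$r(x)=\mathbb E\,\frac1k\sum_i\ell(W_i,x_i)$$
is bounded and Lipschitz, because its output laws satisfy $\mathrm{TV}\le\varepsilon'd_k(x,x')$.

The space $C(\mathbb R^k)$ is separable and metrisable under locally uniform convergence. For each $k$ and each positive rational $\varepsilon'<\varepsilon$, we can therefore choose countably many such mechanisms whose risk functions are dense among them all. Enumerate the chosen mechanisms as $M_1,M_2,\dots$, with parameters $k_j,\varepsilon_j$ and risk functions $r_j$.

If $M$ is $\varepsilon$-private, then $x\mapsto M(\lambda x)$ is $\lambda\varepsilon$-private. It converges to $M$ in total variation, at each $x$, as $\lambda\uparrow1$. Bounded convergence now gives, for every stationary process,
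$$\inf_j\int r_j\,d\Pi_{k_j}=\inf_k\mathrm{Opt}(\Pi_k).\tag{11}$$

Extend $M_j$ to $\mathbb R^n$ by applying it independently to consecutive blocks of length $k_j$, with a fixed action on any remaining coordinates. By Hölder's inequality the block distances sum to at most $d_n$, so the extension is $\varepsilon_j$-private. Its risk function $R_{j,n}$ is $(C_j/n)$-Lipschitz for $d_n$, with $C_j$ independent of $n$.

The mechanism $U_n$ chooses $j\le N_n$ with probability proportional to $e^{-\sqrt n\,R_{j,n}(x)}$, as in [14], and then runs the extension of $M_j$. Its privacy parameter is at most
$$\max_{j\le N_n}\varepsilon_j+\frac2{\sqrt n}\max_{j\le N_n}C_j .$$
Let $N_n\to\infty$ slowly enough that this is at most $\varepsilon$ and $\log N_n=o(\sqrt n)$. For the finitely many $n$ where that is impossible, use a constant mechanism.

The entropy of the choice of $j$ is at most $\log N_n$. Hence the risk of $U_n$ at $x$ is at most $\min_{j\le N_n}R_{j,n}(x)+(\log N_n)/\sqrt n$. By stationarity, $\int R_{j,n}\,d\Pi_n\to\int r_j\,d\Pi_{k_j}$ for each $j$. With (11) we conclude that
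$$\limsup_n\mathrm{Loss}(\Pi_n,U_n)\le\inf_k\mathrm{Opt}(\Pi_k).$$
On the other hand, $\inf_k\mathrm{Opt}(\Pi_k)\le\mathrm{Opt}(\Pi_n)\le\mathrm{Loss}(\Pi_n,U_n)$ for every $n$. Both limits therefore exist and are equal. ∎

## X. Related work

Bayesian universal optimality is due to Ghosh et al. [2] for counts, and to Fernandes et al. [1] for continuous queries. The latter use earth moves between hypers to compare losses. That use suggested Definition 3, in which the same geometry measures privacy. For $p=1$ and independent queries their theorem applies coordinate by coordinate, which is why we take $p>1$.

Brenner and Nissim [3] prove impossibility results for sums, histograms and several counts, and ask for useful relaxations. Theorem 8 gives one, in which the loss is fixed and the priors are stationary. Fernandes et al. [15] study universal optimality over other metrics. For a given prior on a finite domain the optimum is a linear program [16], whose size for $n$ queries is exponential in $n$.

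Several results for vector queries use no prior. Hardt and Talwar [7] give geometric upper and lower bounds on worst-case error. Koufogiannis et al. [4] prove that $L_n$ minimises squared error among additive mechanisms, and Theorem 6 says when that optimality survives an i.i.d. prior. Dong et al. [17] and Wei et al. [18] prove high-dimensional optimality statements for Gaussian noise, among additive mechanisms and under relaxed privacy definitions. Our comparison class contains every oblivious mechanism with pure privacy.

Mir [19] observed that channels optimal for rate–distortion have some level of differential privacy. Wang et al. [20] bound the optimal privacy level for Hamming distortion, up to a term depending on the prior. Cuff and Yu [21] compare differential privacy with a constraint on conditional mutual information. Theorem 5 differs from these in being an asymptotic equality, and in constraining the slope of information.

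Several of our tools are classical. The term "slope" follows the global slope of a functional on a metric space [22]. The envelope in §VI is a McShane extension, used for privacy by Borgs et al. [10]. The channel in §VIII-C is Shannon's backward Gaussian test channel. The gap between Lemma 15 and (10) corresponds to the deficit in Stam's inequality [23]. The block selection in §IX follows the pattern of universal source coding [24], with the exponential mechanism [14] making the choice.

## XI. Conclusion

For many i.i.d. continuous queries and an admissible additive loss, we have reduced the Bayesian design problem on $\mathbb R^n$ to an optimisation over channels with one real input. For regular or finitely supported priors, its only constraint is the slope of Shannon leakage. Under Euclidean privacy and squared error, the reduction shows that the Laplace mechanism can be strictly improved for every non-Gaussian prior of finite positive variance. For the smoothed priors of Theorem 7 and large $\varepsilon$, it gives the best possible loss explicitly.

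The results are asymptotic and concern oblivious mechanisms. We have given neither rates of convergence nor an efficient way to sample the mechanisms of Theorem 11. We also do not know whether $D(\varepsilon)=D_{\rm sm}(\varepsilon)$ for every prior.
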